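# Lower Bounds for Quasigradient Methods in Convex Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex linear-quadratic control problems with $n$ phase variables, normalized so that the gradient methods have error $O(1/k)$ after $k$ iterations, uniformly in $n$. For $n\ge4$, the worst-case error of both quasigradient methods with the steepest descent rule has the exact order $n/k$, and no other choice of steps improves this order. A similar obstruction applies to every method that keeps the integrand of the exact increment formula nonpositive. For large $n$ we construct a time-varying problem with scalar control on which such a method needs at least $cn/\ln^3n$ iterations to halve the error, while one gradient step reduces it twentyfold.

**Key words:** quasigradient; nonlocal improvement; lower bound; positive commutator

## 1 Introduction

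Methods of nonlocal improvement construct the new control in feedback form, so that its change at each moment takes account of all earlier changes [1–4]. Wang, Li and Srochko [1] proposed two such procedures, the conditional and projection quasigradient methods. In the linear-quadratic (LQ) problem neither increases the cost, whatever the step, and in the convex case both give minimizing sequences under the steepest descent rule. No rate is obtained in [1], but the second-order information is expected to make these iterations better than gradient ones. We determine how far this expectation can hold.

The closest quantitative results known to us concern relaxation methods for linear equations. Oswald [5] showed that their rate involves the logarithm of the matrix size. Oswald and Zhou [6] replaced the size by the rank. Sun and Ye [7] proved a much larger loss for exact cyclic coordinate minimization, although by [5] a suitable relaxation parameter reduces it to a logarithmic one. These results concern particular iterations. Moreover, for a control problem with an integral cost, both the size and the rank are in general infinite. We show that the loss is then linear in the phase dimension, and that nearly all of it is forced by the improvement principle itself.

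The problem is

$$\Phi(u)=\tfrac12\langle x(1),Dx(1)\rangle+\tfrac12\int_T\langle x,Q(t)x\rangle\,dt+\ell(x,u)\to\min,\quad u\in V,\tag{1}$$

$$\dot x=A(t)x+B(t)u+f_0(t),\quad x(0)=x^0,\tag{2}$$

$$V=\{u\in L_2(T):u(t)\in U\ \text{a.e.}\}.\tag{3}$$

Here $T=[0,1]$, $x(t)\in\mathbb R^n$, and $U\subset\mathbb R^r$ is convex and compact. The coefficients are continuous, $D\succeq0$, $Q(t)\succeq0$, and $\ell$ collects the linear terminal and integral terms. Put $\varepsilon(u)=\Phi(u)-\min_V\Phi$.

Call the problem *normalized* if $U$ lies in the unit ball and the Hessian satisfies $\|\Phi''\|\le1$ in $L_2$. On such problems the conditional and projection gradient methods with the steepest descent rule have the classical estimate $\varepsilon(u^k)\le8/(k+2)$, $k\ge1$ (cf. [8]).

For the quasigradient methods, Theorems 1 and 2 give the worst-case order $n/k$ for $n\ge4$. The lower bound uses constant coefficients and $r=2$. Theorem 3 treats all methods of pointwise improvement, using time-varying coefficients and $r=1$.

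Below, $(\cdot,\cdot)$ is the scalar product of $L_2$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2 Quasigradient methods and the upper estimate

Let $P=-\Psi$, where $\Psi$ is the conjugate matrix of [1]:

$$\dot P=-A^\top P-PA-Q,\quad P(1)=D.$$

Define the Volterra operator

$$(Lv)(t)=B(t)^\top P(t)y(t),\qquad \dot y=Ay+Bv,\quad y(0)=0.$$

Differentiation of $\langle y,Py\rangle$ gives $\Phi''=L+L^*$. The increment formula of [1] becomes

$$\Phi(w)-\Phi(u)=\int_T\langle q(t),w(t)-u(t)\rangle\,dt,\qquad q=\nabla\Phi(u)+L(w-u).\tag{4}$$

Both quasigradient methods take $w=u_\alpha=u+\alpha(\bar u-u)$, $\alpha\in[0,1]$, where $\bar u\in V$ satisfies almost everywhere

$$\langle q(t)+\beta(\bar u(t)-u(t)),\,v-\bar u(t)\rangle\ge0,\quad v\in U.\tag{5}$$

The two variants are:

1) Conditional quasigradient method: $\beta=0$.

2) Projection quasigradient method: $\beta=1$.

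This form includes sliding regimes. A solution exists, because a variational inequality with a continuous monotone operator on a bounded closed convex subset of a Hilbert space is solvable [9]. If there are several solutions, any one may be taken.

Call $w$ a *pointwise improvement* of $u$ if the integrand in (4) is nonpositive almost everywhere. Taking $v=u(t)$ in (5) shows that both methods have this property. So do their variants with time-dependent steps, and the same principle underlies the feedback descent of [4].

Let $w_s$ equal $w$ on $[0,s]$ and $u$ on $(s,1]$. Since $L$ is a Volterra operator, pointwise improvement means exactly that $\Phi(w_s)$ is nonincreasing in $s$.

We need an auxiliary estimate of $L$. Its first part is a time-varying form of the classical bound by twice the sum of the Hankel singular values [10]; see also [11] on degenerate kernels. Its second part is the analogue of an estimate in [6].

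**Lemma 1** If $\|\Phi''\|\le1$, then $\|L\|\le n$. If also $Q=0$, then $\|L\|\le\frac12\log_2(8n)$.

**Proof** Using the fundamental matrix of (2), write

$$(Lv)(t)=B_1(t)^\top y(t),\qquad y(t)=\int_0^tB_0(s)v(s)\,ds,$$

with continuous $n\times r$ matrices $B_0,B_1$. The block of $L$ from $[0,t]$ to $[t,1]$ is also a block of $\Phi''-I/2$. Hence its norm is at most $1/2$.

For $\eta>0$ put

$$W=\eta I+\int_0^tB_0B_0^\top ds,\qquad R=\eta I+\int_t^1B_1B_1^\top ds.$$

At $\eta=0$ the nonzero eigenvalues of $WR$ are the squared singular values of this block. Let $S(t)\succ0$ be the solution of $SWS=R$, which is continuously differentiable. The matrix $Z=WS$ has positive eigenvalues and $Z^2=WR$. Therefore

$$\gamma:=2\max_t\operatorname{tr}Z\le n+o(1),\quad\eta\to0.$$

For $Y=-\dot S$, differentiation gives

$$YZ+Z^\top Y=K,\qquad K=B_1B_1^\top+SB_0B_0^\top S.$$

If $K\succ0$, this Lyapunov equation implies $Y\succ0$ and $\operatorname{tr}(Y^{-1}K)=2\operatorname{tr}Z$. Hence $K\preceq\gamma Y$. By continuity the same is true for $K\succeq0$. Consequently,

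$$\gamma\frac d{dt}\langle y,Sy\rangle\le2\gamma\langle v,B_0^\top Sy\rangle-|B_0^\top Sy|^2-|B_1^\top y|^2\le\gamma^2|v|^2-|Lv|^2.$$

Integrating and letting $\eta\to0$, we obtain $\|L\|\le n$.

If $Q=0$, we may take $B_1=B_0$, and $\int_T\operatorname{tr}B_0^\top B_0\,dt=\operatorname{tr}\Phi''\le n$. Divide $T$ into $2^j$ intervals, $j=\lceil\log_2n\rceil$, each contributing at most $1$ to this integral. The diagonal blocks of $L$ have Hilbert–Schmidt norm at most $1$. Successive bisection represents the remainder as a sum of $j$ operators, each an orthogonal sum of blocks of norm at most $1/2$. Thus $\|L\|\le1+j/2$. Lemma 1 is proved.

**Theorem 1** Put $\Lambda=n$, or $\Lambda=\frac12\log_2(8n)$ if $Q=0$. In a normalized problem, both quasigradient methods with the steepest descent rule satisfy

$$\varepsilon(u^k)\le\frac{16\Lambda}{k+2},\quad k\ge1.$$

The same holds for the explicit steps $\alpha_k=\max\{2/(k+2),\,\beta/\Lambda\}$.

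**Proof** Let $u^*$ be optimal. Fix $s\in(0,1]$, take $\alpha=\max\{s,\beta/\Lambda\}$, and put $\rho=\|\bar u-u\|\le2$. Substitute $v=u+(s/\alpha)(u^*-u)$ in (5). By (4), convexity and Lemma 1,

$$\varepsilon(u_\alpha)\le(1-s)\varepsilon(u)+2s\alpha\Lambda\rho+\beta(2s\rho-\alpha\rho^2).$$

The last two terms have sum at most $4\Lambda s^2$. For $\beta=0$ this is immediate. For $\beta=1$, $s\le1/\Lambda$, the sum is $4s\rho-\rho^2/\Lambda$. For $\beta=1$, $s>1/\Lambda$, it is $s\rho(2s\Lambda+2-\rho)$, which increases on $[0,2]$.

Taking $s=2/(k+2)$ at iteration $k$, we obtain the result by induction. Theorem 1 is proved.

## 3 The exact order of convergence

Identify $\mathbb R^2$ with $\mathbb C$. We construct a problem in which $L$ acts on constant controls almost as multiplication by a large imaginary number. The Hessian does not contain this part of $L$, but the quasigradient does.

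**Lemma 2** For each integer $p\ge1$ there is $\kappa\ge p/128$ with the following property. For every $\lambda\in(0,1/8]$ there are $\delta>0$ and a stable, strictly proper complex rational function $Z$ of degree at most $p+1$ such that

$$Z(0)=\lambda+i\kappa,\qquad \delta|Z(i\omega)|^2\le\operatorname{Re}Z(i\omega)\le\tfrac12,\quad\omega\in\mathbb R.$$

**Proof** Let $f(s)=\sum_{j=1}^p2^j/(s+2^j)$. The function $\operatorname{Im}f(i\omega)$ is odd, and

$$|\operatorname{Im}f(i\omega)|\le\sum_j\min\{2^j/|\omega|,\,|\omega|/2^j\}\le4.$$

Denote its maximum by $\mu$. The substitution $\omega\mapsto2^{p+1}/\omega$ preserves $\operatorname{Im}f$ and replaces $\operatorname{Re}f$ by $p-\operatorname{Re}f$. Hence the maximum is attained at a point $\omega_0$ with $\operatorname{Re}f(i\omega_0)\ge p/2$. Put

$$\kappa=\frac{\operatorname{Re}f(i\omega_0)}{64},\qquad Z_1(s)=\lambda+\frac{\mu+if(s+i\omega_0)}{64}.$$

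Then $Z_1(0)=\lambda+i\kappa$. The function $Z_1$ is bounded in the closed right half-plane, and $\lambda\le\operatorname{Re}Z_1\le1/4$ there by the maximum principle.

Define $Z$ by $1/Z=1/Z_1+\eta s$, $\eta>0$. In this half-plane $\operatorname{Re}(1/Z)\ge\delta$ for some $\delta>0$. This gives stability and the left inequality. On the imaginary axis,

$$\operatorname{Re}Z=\frac{\operatorname{Re}Z_1}{|1+i\eta\omega Z_1|^2}.$$

Since $\omega\operatorname{Im}Z_1(i\omega)$ is bounded, the denominator is at least $1/2$ for small $\eta$. Lemma 2 is proved.

**Theorem 2** For every $n\ge4$ and $k\ge1$ there is a normalized problem with $n$ phase variables, constant coefficients and $U$ the unit disc, with the following property. Both quasigradient methods, started at $u^0=0$ with arbitrary steps $\alpha_0,\dots,\alpha_{k-1}\in[0,1]$, satisfy

$$\varepsilon(u^k)\ge cn/k.$$

**Proof** Apply Lemma 2 with $p=\lfloor n/2\rfloor-1$, and put

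$$\sigma=\frac{\kappa}{4k},\qquad\lambda=\min\{\sigma/4,\,1/8\},\qquad z=\lambda+i\kappa.$$

For $h>0$, the transfer function $Z(hs)$ defines a stable real system with two inputs, two outputs and at most $n$ states. Its transfer matrix is positive real and strictly proper. By the positive real lemma [12], such a matrix has a minimal realization $B^\top P(sI-A)^{-1}B$ with $P\succ0$ and $A^\top P+PA\preceq0$.

Take $D=P$, $Q=-A^\top P-PA$, $x^0=0$, $f_0=0$, adding unused states if necessary. The conjugate matrix is then constant, and $L$ is the input-output operator of this system. Choose the linear term so that

$$\Phi(u)=(Lu,u)-\sigma\int_T\operatorname{Re}u\,dt.$$

Plancherel's theorem and Lemma 2 give

$$\|\Phi''\|\le1,\qquad\|Lv\|^2,\ \|L^*v\|^2\le\delta^{-1}(Lv,v).\tag{6}$$

The kernel of $L$ is $h^{-1}K((t-s)/h)$, where $K\in L_1$ and $\int K=z$. Thus, for constant controls $a$, we have $La\to za$ and $L^*a\to z^*a$ in $L_2$ as $h\to0$. Here $z^*$ is the complex conjugate.

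*The limit iteration.* Apply (5) to points of the disc, with $L$ replaced by $z$, with the same steps, and with $a^0=0$. The cost is $\varphi(a)=\lambda|a|^2-\sigma\operatorname{Re}a$. For a step $\Delta=\alpha(\bar a-a)$ the quasigradient is

$$q'=2\lambda a-\sigma+z\Delta.$$

Condition (5) gives $-q'=\beta(\bar a-a)+\theta\bar a$, where $\theta\ge0$, and $|\bar a|=1$ if $\theta>0$.

Suppose $|a|\le1/2$ and $\Delta\ne0$. If $|\bar a|=1$, the angle between $\bar a$ and $\bar a-a$ is at most $\pi/6$. Hence in all cases $q'=-\zeta\Delta$, with $\zeta$ in the closed sector $|\arg\zeta|\le\pi/6$. Since $|\zeta+z|\ge\sqrt3\kappa/2$,

$$|\Delta|=\frac{|2\lambda a-\sigma|}{|\zeta+z|}\le\frac{2\sigma}{\kappa}=\frac1{2k}.$$

By induction $|a^j|\le j/(2k)$ for $j\le k$. Therefore

$$\varphi(a^k)-\varphi(1)\ge-\sigma/2+3\sigma/4=\sigma/4.\tag{7}$$

*Comparison with the actual iteration.* All terms $o(1)$ below refer to $h\to0$. They are uniform in the steps and in the choice of solutions of (5). Put $e^j=u^j-a^j$ and $\bar e^j=\bar u^j-\bar a^j$. Adding the two variational inequalities and using $\|\bar e^j\|\le2$, we get

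$$\alpha_j(L\bar e^j,\bar e^j)+\beta\|\bar e^j\|^2\le2\big(\|Le^j\|+\|L^*e^j\|+\beta\|e^j\|\big)+o(1).$$

Consider the seminorm $\|e\|_\beta^2=(Le,e)+\beta\|e\|^2$. By (6), if $\|e^j\|_\beta=o(1)$, then $\alpha_j\|\bar e^j\|_\beta=o(1)$. As $e^0=0$ and $e^{j+1}=(1-\alpha_j)e^j+\alpha_j\bar e^j$, it follows that $\|e^k\|_\beta=o(1)$.

For the linear term we have $(e^k,1)=(Le^k,1/z^*)+o(1)=o(1)$. Hence $\Phi(u^k)=\varphi(a^k)+o(1)$. Also $\Phi(1)=\varphi(1)+o(1)$. For small $h$, (7) gives $\varepsilon(u^k)\ge\sigma/5\ge cn/k$. Theorem 2 is proved.

## 4 The lower bound for all pointwise improvements

We now allow any sequence of pointwise improvements, even one chosen with full knowledge of the solution. The idea is to sum the pointwise inequalities with a nonconstant weight. The weight produces a commutator, which we make positive. Positive commutators of multiplication operators with the Hilbert transform are classical [13].

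For a square matrix $X$ put $\widehat X_{ij}=\operatorname{sgn}(i-j)X_{ij}$. Write $[m,X]=mX-Xm$, and let $\mathbf e$ be the unit vector with equal positive components. The submatrix with rows after $i$ and columns up to $i$ is denoted $X[{>}i,{\le}i]$, and similarly for other ranges.

Call a symmetric matrix $X$ *$\kappa$-slow* if $\|X\|<1/10$ and, for some diagonal matrix $m$ with $I\preceq m\preceq2I$,

$$[m,\widehat X]+I\succ\kappa(\mathbf e\mathbf e^\top+Y^\top Y),\qquad Y=[m,X].\tag{8}$$

This property is preserved under sufficiently small symmetric perturbations.

**Lemma 3** Let $X$ be $\kappa$-slow, $M=I+X$, and $\xi^0=\mathbf e$. Suppose that each step $\xi\mapsto\xi+\Delta$ of the sequence $\xi^0,\xi^1,\dots$ satisfies

$$\Delta_i\Big((M\xi)_i+\sum_{j\le i}M_{ij}\Delta_j\Big)\le0\quad\text{for all }i.\tag{9}$$

Then $\langle M\xi^k,\xi^k\rangle>\frac12\langle M\xi^0,\xi^0\rangle$ for $k\le\kappa/200$.

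**Proof** Put $y=\xi+\Delta/2$. The bracket in (9) equals

$$(My)_i+\tfrac12(\widehat X\Delta)_i+\tfrac12M_{ii}\Delta_i.$$

Since $\widehat X$ is skew-symmetric, summation of (9) shows that $\langle M\xi,\xi\rangle$ does not increase. Hence $|y|^2\le11/9$ at every step.

Let $\mathcal V(\xi)=\frac12\langle m\xi,M\xi\rangle$, so that $0\le\mathcal V(\xi)\le1.1|\xi|^2$. Summation of (9) with the weights $m_{ii}$ gives

$$\mathcal V(\xi+\Delta)-\mathcal V(\xi)-\tfrac12\langle Y\Delta,y\rangle+\tfrac14\langle([m,\widehat X]+I)\Delta,\Delta\rangle\le0.$$

Use (8) and $\frac12\langle Y\Delta,y\rangle\le\frac\kappa4|Y\Delta|^2+|y|^2/(4\kappa)$. Then

$$\frac\kappa4\langle\mathbf e,\Delta\rangle^2\le\mathcal V(\xi)-\mathcal V(\xi+\Delta)+\frac1{3\kappa}.$$

Over $k\le\kappa/200$ steps the right sides have sum at most $2$. By Cauchy's inequality,

$$\langle\mathbf e,\xi^k-\xi^0\rangle^2\le8k/\kappa\le1/25.$$

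Thus $|\xi^k|\ge4/5$ and $\langle M\xi^k,\xi^k\rangle\ge0.576$, whereas $\langle M\xi^0,\xi^0\rangle\le1.1$. Lemma 3 is proved.

We shall use Hilbert's inequalities [14]. The matrices $(1/(i+j-1))_{i,j\ge1}$ and $(1/(i-j))_{i\ne j}$, the latter with zero diagonal, have norms at most $\pi$.

**Lemma 4** For $N\ge2$ and $p=4^N+1$ there are real circulant $p\times p$ matrices $\Gamma=\Gamma^\top$ and $G=-G^\top$ with the following properties.

1) Their eigenvalues $\gamma$ and $ig$ on each Fourier vector satisfy

$$0\le\gamma\le N,\qquad|g|\le C,\qquad Ng^2\le C(1+\min\{\gamma,N-\gamma\}).\tag{10}$$

On the constant vector, $\gamma=N$ and $g=0$.

2) $\|\Gamma-\widehat G\|\le C$.

3) Every block $G[{\ge}i,{\le}i]$ has rank at most $4N$.

**Proof** Let $\Pi$ be the cyclic shift, $(\Pi x)_t=x_{t-1}$. Put

$$w(x)=\max\{0,\,1-|x-N|/N\},\qquad\epsilon_j=2^{-j},\qquad\rho_j=\frac{1-\epsilon_j}{1+\epsilon_j},$$

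$$F=\sum_{j=1}^{2N-1}w(j)\frac{1-\rho_j}2(I+\Pi)(I-\rho_j\Pi)^{-1}.$$

Let $\Gamma$ and $G$ be the symmetric and skew-symmetric parts of $F$. Note that $\sum_jw(j)=N$.

For an eigenvalue $\zeta$ of $\Pi$ write $(1-\zeta)/(1+\zeta)=i\omega$. Then

$$\gamma+ig=\sum_jw(j)\frac{\epsilon_j}{\epsilon_j+i\omega}.$$

This proves $0\le\gamma\le N$ and settles the case $\omega=0$. If $|\omega|=2^{-x}$, the Lipschitz property of $w$ gives

$$|g|\le\sum_jw(j)2^{-|j-x|}\le C(w(x)+1/N).$$

Moreover,

$$\gamma\ge\tfrac12\sum_{j\le x}w(j),\qquad N-\gamma\ge\tfrac12\sum_{j\ge x}w(j).$$

On either side of $x$ there are at least $Nw(x)/2-1$ integers with $w(j)\ge w(x)/2$. Hence $\gamma$ and $N-\gamma$ are at least $Nw(x)^2/8-1/4$, and (10) follows.

Write $F=\sum_{\tau=0}^{p-1}\phi_\tau\Pi^\tau$. Since $p\epsilon_j\ge1$, we have $0\le\phi_0\le C$ and, for $\tau\ge1$,

$$0\le\phi_\tau=\sum_jw(j)\frac{(1-\rho_j^2)\rho_j^{\tau-1}}{2(1-\rho_j^p)}\le C\sum_j\epsilon_je^{-\epsilon_j\tau}\le\frac C\tau.$$

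The matrix $\Gamma-\widehat G$ has diagonal entries $\phi_0$ and off-diagonal entries $\phi_{p-|t-s|}$. For $t>s$ these are at most $C/((p-t)+s)$. Hilbert's first inequality gives 2).

Finally, the entries of $G[{\ge}i,{\le}i]$, except the entry $(i,i)$, are a fixed linear combination of the $4N-2$ functions $\rho_j^{\pm(t-s)}$. This gives 3). Lemma 4 is proved.

**Lemma 5** For every $N\ge2$ there is a $cN$-slow matrix of size $N(4^N+1)$. For $N=2^d$ there is also a $cN$-slow matrix $X$, of some size, with

$$\operatorname{rank}X[{>}i,{\le}i]\le8Nd^3\quad\text{for all }i.\tag{11}$$

**Proof** Write $N=b^d$, with $b=N$, $d=1$ for the first assertion and $b=2$ for the second.

*Construction.* Represent $a\in\{0,\dots,N-1\}$ by its digits $a_1,\dots,a_d$ in base $b$, the most significant first. For $0\le l\le d$, let $R_l(a,a')=1/N$ if the first $l$ digits agree, and $0$ otherwise. The matrices $b^lR_l$ are nested orthogonal projections, and $NR_d=I$.

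Let $S_l(a,a')=1/(a-a')$ if the first differing digit is the $l$-th, and $0$ otherwise. This is a difference of two block diagonal parts of Hilbert's second matrix, so $\|S_l\|\le2\pi$. For $m=\operatorname{diag}(1+a/N)$,

$$[m,S_l]=R_{l-1}-R_l.$$

Now use the indices $(t_1,a_1,\dots,t_d,a_d)$, $1\le t_l\le p$, in lexicographic order. The matrix $m$ continues to act on $a$ only. Let $E$ be the orthogonal projection onto constants in $\mathbb R^p$. For a $p\times p$ matrix $Z$, let

$$Z^{(l)}=I^{\otimes(l-1)}\otimes Z\otimes E^{\otimes(d-l)}$$

act on $(t_1,\dots,t_d)$. Define the symmetric matrix

$$X_0=\sum_{l=1}^dG^{(l)}\otimes S_l,\qquad Y_0=[m,X_0].\tag{12}$$

At a nonzero entry of the $l$-th term, the row and column indices first differ in $t_l$. Therefore

$$\widehat X_0=\sum_l\widehat G^{(l)}\otimes S_l.\tag{13}$$

*The commutator estimate.* Put

$$W=I+\sum_l\Gamma^{(l)}\otimes(R_{l-1}-R_l).$$

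Since $\sum_l\|R_{l-1}-R_l\|\le2$, Lemma 4 gives $\|W-[m,\widehat X_0]\|\le C$.

Pass to the Fourier basis in $t_1,\dots,t_d$. For a product of Fourier vectors, let $l$ be the last position with a nonconstant factor, or $l=1$ if there is none. Let $\gamma,ig$ be the eigenvalues for that factor. On this product, $G^{(j)}$ vanishes for $j\ne l$. The operator $\Gamma^{(j)}$ equals $0$, $\gamma$ or $N$ according as $j<l$, $j=l$ or $j>l$. The corresponding blocks of $X_0$, $Y_0$ and $W$ are therefore

$$igS_l,\qquad ig(R_{l-1}-R_l),\qquad\gamma R_{l-1}+(N-\gamma)R_l.$$

Thus $\|X_0\|\le C$ and $W\succeq0$. Since $\mathbf e\mathbf e^\top=E^{\otimes d}\otimes R_0$, we even have $W\succeq N\mathbf e\mathbf e^\top$. Furthermore, $(R_{l-1}-R_l)^2\preceq R_{l-1}+R_l$, so (10) gives $NY_0^\top Y_0\preceq C(W+2I)$. Consequently, for an absolute constant $C_1\ge1$,

$$\|X_0\|\le C_1,\qquad N(\mathbf e\mathbf e^\top+Y_0^\top Y_0)\preceq C_1([m,\widehat X_0]+C_1I).\tag{14}$$

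It follows that $X_0/(11C_1)$ is $\kappa$-slow with $\kappa=N/(11C_1^2)$. This proves the first assertion.

*Reduction of the rank.* Let $b=2$. The matrix $S_l$ has one diagonal block for each prefix $a_1,\dots,a_{l-1}$. The nonzero entries of a block are $\pm1/(x+y)$, where $x,y\in[1/2,N/2]$ are the distances of $a,a'$ from its midpoint. Following Newman's construction [15], take

$$\theta(x)=\prod_{j=0}^{d-1}\left(\frac{x-2^j}{x+2^j}\right)^{d}.$$

On $[1/2,N/2]$ we have $|\theta|\le3^{-d}$. Define the skew-symmetric matrix $S_l'$ by replacing $1/(x+y)$ with

$$\frac{1-\theta(x)\theta(y)}{x+y}.$$

Since $\theta(x)\theta(-x)=1$, clearing the denominators of $\theta(x)$ and $\theta(y)$ turns this expression into a polynomial of degree less than $d^2$ in $x$. Hence every diagonal block of $S_l'$ has rank at most $2d^2$. Also $\|S_l'-S_l\|\le N9^{-d}$.

Replace $S_l$ by $S_l'$ in (12). Formula (13) remains valid. As $\|G\|\le C$ and $\|\widehat G\|\le CN$, each term in (14) changes in norm by at most $CdN^29^{-d}\le C$. Thus (14) holds with a larger absolute constant, and scaling again gives a $cN$-slow matrix.

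It remains to check (11). The $l$-th term of the modified sum (12) is block diagonal with respect to $(t_1,a_1,\dots,t_{l-1},a_{l-1})$. Its blocks occupy consecutive indices, so at most one meets $[{>}i,{\le}i]$. There the entries are

$$p^{\,l-d}\,G_{t_lt_l'}\,S_l'(a,a'),\qquad t_l\ge\tau\ge t_l',$$

where $\tau$ is the component $t_l$ of the $i$-th index. This is an entrywise product of matrices of ranks at most $4N$ and $2d^2$, so its rank is at most $8Nd^2$. Summation over $l$ gives (11). Lemma 5 is proved.

**Theorem 3** For every sufficiently large $n$ there is a normalized time-varying problem with $n$ phase variables and $U=[-1,1]$, and a control $u^0\in V$ with $\varepsilon(u^0)>1/10$, such that:

1) One step of the projection gradient method, with $\alpha=1$, gives error less than $\varepsilon(u^0)/20$.

2) Every sequence of pointwise improvements starting at $u^0$ satisfies

$$\varepsilon(u^k)>\tfrac12\varepsilon(u^0)\quad\text{for }k\le cn/\ln^3n.$$

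There is also such a problem with $Q=0$, for which 2) holds in the range $k\le c\ln n$.

**Proof** Take the largest $N=2^d$ with $8Nd^3+1\le n$. Then $N\ge cn/\ln^3n$. Let $X$ be the matrix (11), let $\nu$ be its size, and put $M=I+X$.

*Realization.* We use the standard construction for time-varying systems [16]. Write $\frac{10}{11}M=F^\top F$ with $F$ lower triangular. Then

$$\tfrac{10}{11}M[{>}i,{\le}i]=F[{>}i,{>}i]^\top F[{>}i,{\le}i].$$

The first factor is invertible, so $F[{\ge}i,{\le}i]$ has rank at most $n$. Let $K_i$ be an $n\times i$ matrix with the same row space as this block. Deleting its last column leaves rows in the row space of $K_{i-1}$. Hence $K_i=(A_iK_{i-1},\,\mathbf b_i)$ for some $A_i,\mathbf b_i$, and for suitable $\mathbf c_i\in\mathbb R^n$,

$$F_{ij}=\mathbf c_i^\top A_i\cdots A_{j+1}\mathbf b_j,\quad j\le i.$$

Perturb the $A_i$ to make them invertible, so slightly that the resulting $X$ is still $cN$-slow. Absorbing their products into the vectors, we may assume $F_{ij}=\langle\mathbf c_i,\mathbf b_j\rangle$ for $j\le i$.

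Divide $T$ into $\nu$ equal intervals. Choose continuous functions $\chi_i$, supported in their first halves, with $\|\chi_i\|=1$ and $|\chi_i|\le2\sqrt\nu$. Set $A$, $D$, $f_0$, $x^0$ and $\ell$ to zero, and take

$$B(t)=\sum_i\mathbf b_i\chi_i(t),\qquad Q(t)=\sum_i\mathbf c_i\mathbf c_i^\top\chi_i^2\Big(t-\frac1{2\nu}\Big).$$

Then

$$\Phi(u)=\tfrac5{11}\langle M\xi,\xi\rangle,\qquad\xi_i=(u,\chi_i).\tag{15}$$

For the case $Q=0$, use the first matrix of Lemma 5, with the largest $N$ such that $\nu=N(4^N+1)\le n$. Then $N\ge c\ln n$. Take the coordinate vectors as $\mathbf b_i$ and $D=\frac{10}{11}M$, adding unused states. This again gives (15).

*The estimates.* In both cases $\min\Phi=0$, and the nonzero spectrum of $\Phi''$ lies in $(9/11,1)$. Take

$$u^0=\frac1{2\sqrt\nu}\sum_i\chi_i\in V.$$

Then $\xi^0=\mathbf e/2$ and $\Phi(u^0)\ge9/88$. The projection of $u^0-\Phi''u^0$ onto $V$ has norm at most $1/11$, so its cost is at most $1/242$. This proves 1).

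Let $w$ be a pointwise improvement of $u$. As $s$ crosses the support of $\chi_i$, only the $i$-th coordinate of $\xi(w_s)$ changes, and it changes continuously. The cost is a strictly convex quadratic function of that coordinate and does not increase. Therefore the coordinate can only move towards its minimizing value and cannot pass it. This is condition (9).

Since (9) is homogeneous, Lemma 3 applies to $2\xi^k$ and proves 2). Theorem 3 is proved.

**Remark** Consider the worst-case number of pointwise improvements needed to reach error $1/20$ in a normalized problem, when the improvements are chosen in the best possible way. By Theorems 1 and 3, for large $n$ it lies between $cn/\ln^3n$ and $320n$. For $Q=0$ it has the exact order $\ln n$. In both cases the methods of [1] achieve the upper bound.

## 5 Conclusion

Nonlocal improvement has a price that depends on the phase dimension. For normalized convex LQ-problems with $n\ge4$, the best possible guarantee for the quasigradient methods is of order $n/k$, against $O(1/k)$ for the gradient methods. At the fixed accuracy $1/20$, no other rule of pointwise improvement gains more than a factor of order $\ln^3n$ in the worst case, or more than a constant factor when $Q=0$. We do not know whether the factor $\ln^3n$ can be removed.

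The examples involve exponentially separated time scales, so they do not contradict the favourable computations reported in [1]. They show that a method with a guarantee independent of $n$ must sometimes allow the integrand in (4) to be positive.
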